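# Learning the Links between Two Unmodelled Partitions of a Markov Random Field: Sharp Exponents via Weighted Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The partitioned ratio was introduced to learn the links between two groups of variables without modelling either group. We study how many samples this takes. There are $m$ variables with bounded features, and the links are bilinear, with at most $d$ nonzero coefficients of total size at most $\lambda$. The potentials inside the groups are arbitrary, except that changing one variable changes the density by a factor of at most $\Gamma$.

First, we prove a spectral inequality showing that every such distribution has many pairs of points whose halves can be swapped almost unnoticed. Second, we use these pairs to estimate every coefficient with error
$$\sqrt{\log m}\,\big(n^{-1/2}+e^{\lambda/4}n^{-3/4}\big),$$
up to a factor polynomial in $d,\lambda,\Gamma$. Polynomial time suffices once $n$ exceeds $e^{\lambda/3}\log m$ times such a factor. Third, we prove a matching lower bound for binary variables, when $d\ge2\lambda^2$, $\Gamma\ge24\lambda$ and the groups are large enough. In that range, recovering links of strength $\alpha\le\min(\lambda/d,1/8)$ takes $L+e^{\lambda/3}L^{2/3}$ samples up to the same factors, where $L=\alpha^{-2}\log m$.

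## 1 Introduction

The graph of a Markov random field (MRF) records which variables interact directly. For sparse pairwise models, node-wise regression learns it from a number of samples logarithmic in the number of nodes [Ravikumar et al. (2010); Klivans and Meka (2017)]. These methods need a correct model of every interaction at a node, including interactions of no interest.

Liu, Suzuki and Sugiyama (2015) proposed to split the variables into two partitions $X$ and $Y$ and to learn only the links between them. Their tool is the partitioned ratio (PR) $p(x,y)/(p(x)p(y))$. The hope is that a few links can be found however complicated each partition is.

Existing guarantees leave the cost of this freedom unclear. The theorem of Liu et al. assumes incoherence and a correct pairwise model of the whole PR. Its constants contain the fourth power of a bound on the PR, which can be exponential in the total link strength $\lambda$. The same task is studied as inverse entropic optimal transport, where Andrade et al. (2024) obtain an error of order $e^{C\lambda}/\sqrt n$ with an unspecified $C$.

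What is the true price of leaving the partitions unmodelled? We answer this question for sparse bilinear links, assuming that no single variable changes the density by more than a factor $\Gamma$. Ignoring $\log m$ and polynomial factors, the answer has three regimes.

| Sample size | Error in each link coefficient |
|---|---|
| $n\ll e^{\lambda/3}$ | the links cannot be recovered in the worst case |
| $e^{\lambda/3}\ll n\ll e^{\lambda}$ | $e^{\lambda/4}n^{-3/4}$ |
| $n\gg e^{\lambda}$ | $n^{-1/2}$ |

The upper bounds hold for discrete and continuous variables, without incoherence. The matching lower bounds use binary variables and many weak links, with $d\ge2\lambda^2$ and $\Gamma\ge24\lambda$.

So an exponential price is unavoidable, and its exponent is $\lambda/3$. However, the price is of second order: the factor $e^{C\lambda}$ disappears from the $n^{-1/2}$ term.

Section 2 sets up the model. Section 3 proves the inequality from which the exponents come. Section 4 gives the algorithm, and Section 5 states the upper and lower bounds. Section 6 discusses related works. The remaining proofs follow the references.

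## 2 Background

### 2.1 Background and Motivation

Let $T_1,T_2$ partition the $m$ nodes, and write $z=(x,y)$ for the values on the two sides. We consider positive densities
$$p(x,y)=a_1(x)\,a_2(y)\exp(x^\top\Theta^*y),\tag{1}$$
where $a_1,a_2$ are unknown functions with interactions of any order. Equivalently, the PR is $\exp(x^\top\Theta^*y)$ times a function of $x$ and a function of $y$.

We do not model these one-sided factors. In particular, we do not assume that they split over bridges, the complete bipartite subgraphs used by Liu et al. Such a splitting can fail. In the chain $X_1-Y_1-Y_2-X_2$, the PR is $p(x_1|y_1)p(x_2|y_2)/p(x_1,x_2)$, although no bridge contains both $X_1$ and $X_2$. We remove the one-sided factors by comparing two points with their swap.

### 2.2 Definitions

**Notations.** Each node takes values in a subset of $[-1,1]^b$. This subset carries a reference probability measure with covariance at least $\varsigma I$, where $\varsigma>0$. A variable with bounded nonlinear features is identified with its feature vector. Binary $\pm1$ variables have $b=\varsigma=1$. Densities and integrals refer to the product of the reference measures.

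The norms $\|\Theta\|_1$ and $\|\Theta\|_\infty$ are entrywise. The $b\times b$ block of nodes $u\in T_1,v\in T_2$ is $\Theta_{uv}$, and these nodes are *linked* if $\Theta^*_{uv}\ne0$. A kernel $Z(x,y)$ is also regarded as an integral operator, and $\|Z\|_{S_q}$ is the $\ell_q$ norm of its singular values.

The symbol $E$ averages over independent $z,z'\sim p$, and $E_{z'}$ averages over $z'$ alone. Positive constants $c,C$ depend at most on $b$ and $\varsigma$.

**Definition 1 (Coupling).** Let $\lambda\ge1$. The links have *coupling at most $\lambda$* if $x^\top\Theta^*y=\langle\xi_1(x),\xi_2(y)\rangle$ for maps into a Euclidean space with $|\xi_1|^2,|\xi_2|^2\le\lambda$.

This holds whenever $\|\Theta^*\|_1\le\lambda$: use the coordinates $|\Theta^*_{ij}|^{1/2}x_i$ and $\operatorname{sign}(\Theta^*_{ij})|\Theta^*_{ij}|^{1/2}y_j$.

**Definition 2 (Swap).** The *swap* of $z=(x,y)$ and $z'=(x',y')$ is the pair $(x,y'),(x',y)$. With $\sigma(t)=1/(1+e^{-t})$, put
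$$\phi=(x-x')(y-y')^\top,\qquad M_\Theta=\langle\Theta,\phi\rangle,\qquad M^*=M_{\Theta^*},\qquad w=\sigma(-M^*).$$

Given the four halves $x,x',y,y'$, the swapped pairing has probability $w$. By (1),
$$p(z)p(z')w=\left[\frac1{p(x,y)p(x',y')}+\frac1{p(x,y')p(x',y)}\right]^{-1}=\frac{\sqrt{p(x,y)p(x',y')p(x,y')p(x',y)}}{2\cosh(M^*/2)}.\tag2$$
The measure (2) is invariant under the swap, which sends $\phi$ to $-\phi$ and $w$ to $1-w$.

**Definition 3 (Mask).** A *mask* is a measurable function $s(x,y)\in[0,1]$. Write
$$s^\square(z,z')=s(x,y)s(x',y')s(x,y')s(x',y),\qquad \varepsilon(s)=E[1-s],\qquad A(s)=E[w\,s^\square].$$

Thus $\varepsilon(s)$ is the probability discarded by the mask, and $A(s)$ measures the swaps that survive it.

## 3 Abundance of Swaps

A pair is informative when its swap is also plausible. Such pairs are of little use if they all share a few points, so we must show that many survive any small mask. This section assumes only (1) and coupling at most $\lambda$. Put $Z=\sqrt p$, so that $\|Z\|_{S_2}=1$.

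### 3.1 Fundamental Properties

**Proposition 1.** For every mask, $A(s)\ge\|sZ\|_{S_4}^4/(16\lambda)$, where $sZ$ is the pointwise product.

**Proof.** Let
$$F(\omega)=\int s^\square\sqrt{p(x,y)p(x',y')p(x,y')p(x',y)}\;e^{i\omega M^*}.$$
Expanding the trace shows that $F(\omega)=\|sZe^{i\omega x^\top\Theta^*y}\|_{S_4}^4\ge0$. Since $|M^*|\le4\lambda$, we also have $F(\omega)\ge F(0)\cos1\ge F(0)/2$ for $|\omega|\le1/(4\lambda)$. On that interval $\cosh(\pi\omega)\le2$.

Now use (2) and the identity $1/\cosh(M/2)=\int e^{i\omega M}/\cosh(\pi\omega)\,d\omega$. They give
$$A(s)=\frac12\int\frac{F(\omega)}{\cosh(\pi\omega)}\,d\omega\ge\frac{F(0)}{16\lambda}.\qquad\square$$

The PR divides $p$ by the product of its marginals. A different product is more useful here.

**Proposition 2 (Centred Ratio).** There are densities $\mu(x),\nu(y)$, a number $B>0$ and a function $g$ such that
$$p=B\mu\nu e^{g},\qquad g\le\lambda,\qquad\int\mu\nu g\ge0,\qquad\|Z\|_{S_1}^2\le Be^{\lambda}.$$

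**Proof.** The smooth function
$$t\mapsto e^{|t|^2/2}\int a_1e^{-\langle t,\xi_1\rangle}\int a_2e^{\langle t,\xi_2\rangle}$$
tends to infinity with $|t|$. Let $t$ be a minimizer and $B$ the minimum. Take $\mu\propto a_1e^{-\langle t,\xi_1\rangle}$ and $\nu\propto a_2e^{\langle t,\xi_2\rangle}$. Stationarity gives $t=\bar\xi_1-\bar\xi_2$, where the bars denote means under $\mu$ and $\nu$. We have $p=B\mu\nu e^g$ with
$$g=\langle\xi_1,\xi_2\rangle+\langle t,\xi_1-\xi_2\rangle-\tfrac12|t|^2=\tfrac12\big(|\xi_1|^2+|\xi_2|^2-|\xi_1-\xi_2-t|^2\big).$$
The first form gives $\int\mu\nu g=(|\bar\xi_1|^2+|\bar\xi_2|^2)/2\ge0$. The second gives $g\le\lambda$.

The Gaussian kernel $e^{-|\xi_1-\xi_2-t|^2/4}$ is an inner product of unit vectors in a Hilbert space, one depending on $x$ and one on $y$. Hence $e^{g/2}=\langle\Phi_1(x),\Phi_2(y)\rangle$ with $|\Phi_i|\le e^{\lambda/4}$. So $Z/\sqrt B$ is a product of two operators of Hilbert–Schmidt norm at most $e^{\lambda/4}$, which proves the last claim. $\square$

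### 3.2 Swaps That Survive a Mask

The number $B$ gives a dichotomy. If it is small, $Z$ has small trace norm, and the bulk of the distribution supplies swaps. If it is large, $p$ dominates a sizeable piece of a product distribution, and that piece supplies them.

**Theorem 1.** Every mask with $\varepsilon=\varepsilon(s)\le1/2$ satisfies
$$A(s)\ge c\lambda^{-3}\min\{e^{-2\lambda/3},\,e^{-\lambda}/\varepsilon\}.\tag3$$
Consequently, for every mask and every $n\ge e^{\lambda/3}$,
$$n\,\varepsilon(s)+n^2A(s)\ge c\lambda^{-3}S_n,\qquad\text{where }S_n:=\min\{n,\;n^{3/2}e^{-\lambda/2}\}.\tag4$$

**Proof.** Hölder's inequality for singular values gives
$$\tfrac12\le\int(sZ)Z\le\|sZ\|_{S_4}\|Z\|_{S_{4/3}}\le\|sZ\|_{S_4}\|Z\|_{S_1}^{1/2}\|Z\|_{S_2}^{1/2}.$$
By Proposition 2,
$$\|sZ\|_{S_4}^4\ge e^{-\lambda}/(16B).\tag5$$
If $B<12\lambda\varepsilon$, then (5) and Proposition 1 prove (3).

Suppose that $B\ge12\lambda\varepsilon$. Since $g\le\lambda$ and its mean is nonnegative, the set $\mathcal G=\{g\ge-1\}$ has $\mu\nu$-measure at least $1/(2\lambda)$. On this set $p\ge B\mu\nu/e$. Therefore
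$$\int_{\mathcal G}\mu\nu(1-s)\le e\varepsilon/B\le1/(4\lambda).$$
Testing the operator $sZ$ against the unit vectors $\sqrt\mu$ and $\sqrt\nu$ gives
$$\|sZ\|_{S_4}\ge\int s\sqrt{p\mu\nu}\ge\frac{\sqrt{B/e}}{4\lambda}.$$
So $\|sZ\|_{S_4}^4\ge cB^2\lambda^{-4}$. Take the geometric mean of (5) and this bound, with weights $2/3$ and $1/3$. Then $B$ cancels and $\|sZ\|_{S_4}^4\ge c\lambda^{-4/3}e^{-2\lambda/3}$. Proposition 1 again proves (3).

Inequality (4) is immediate when $\varepsilon>1/2$. Otherwise it follows from (3), because both $n^2e^{-2\lambda/3}$ and $n\varepsilon+n^2e^{-\lambda}/\varepsilon$ are at least $n^{3/2}e^{-\lambda/2}$. $\square$

## 4 Algorithm

A *weight* is a function $\kappa(z,z')\in[0,1]$ that is symmetric and invariant under the swap. For a batch of points $z^{(i)}$, define the convex loss
$$\ell_\kappa(\Theta)=\sum_{i\ne j}\kappa(z^{(i)},z^{(j)})\log\big(1+e^{-M_\Theta(z^{(i)},z^{(j)})}\big).$$
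It involves neither $a_1,a_2$ nor a normalization term. With $\kappa=1$, a few points that swap easily may dominate its variance. The algorithm learns weights that limit the contribution of each point.

We use $5n$ samples, split into three independent batches. The first and third have independent Poisson($n$) sizes. The second consists of $n$ points $\zeta_1,\dots,\zeta_n$. The tuning parameters are a sparsity $d$, a radius $r$ and a penalty $\tau$. If a batch would exceed $2n$ points, or a step is undefined, the output is zero.

**Step 1 (Pilot).** Compute $\tilde\Theta$ from the first batch in one of two ways.

- *Convex pilot.* Minimize the unweighted loss over $\|\Theta\|_1\le r$, and keep the $d$ entries of largest magnitude.
- *Exhaustive pilot.* Let $P_\Theta(\pi)\propto\exp(\sum_ix^{(i)\top}\Theta y^{(\pi(i))})$ be a distribution on permutations. Maximize $P_\Theta(\mathrm{id})$ over matrices with at most $d$ nonzero entries and $\|\Theta\|_1\le r$.

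**Step 2 (Weights).** For $u\in T_1$ and $v\in T_2$, obtain $\tilde\Theta^{uv}$ by setting the rows of $u$ and the columns of $v$ in $\tilde\Theta$ to zero. At most $J=(d+1)^2$ distinct matrices arise. For each of them put $\tilde w=\sigma(-M_{\tilde\Theta^{uv}})$, start from $s_0=1$, and set
$$s_l(z)=s_{l-1}(z)-\tilde w(z,\zeta_l)\,s_{l-1}^\square(z,\zeta_l),\qquad\kappa=\frac1n\sum_{l=1}^ns_{l-1}^\square.\tag6$$
The $s_l$ are decreasing masks, since $s^\square(z,\zeta)\le s(z)$. Let $\mathcal K$ be the resulting list of weights.

**Step 3 (Weighted regression).** On the third batch put $\hat N_\kappa=\sum_{i\ne j}\kappa\,\sigma(-M_{\tilde\Theta})$, and return
$$\hat\Theta\in\arg\min_{\|\Theta\|_1\le r}\ \sum_{\kappa\in\mathcal K}\frac{\ell_\kappa(\Theta)}{\hat N_\kappa}+\tau\|\Theta\|_1.\tag7$$

Recursion (6) can be run on the grid formed by the $x$'s and $y$'s of the last two batches, with $O(n^3)$ updates for each weight. With the convex pilot, the algorithm consists of these updates and two convex programs of polynomial size.

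## 5 Sample Complexity of Support Recovery

### 5.1 Assumptions

**Assumption 1 (Sparse Links).** The density has the form (1). The matrix $\Theta^*$ has at most $d$ nonzero entries and coupling at most $\lambda$.

**Assumption 2 (No Frozen Node).** Changing the value of one node changes $p$ by a factor of at most $\Gamma$, where $\Gamma\ge2$.

Assumption 2 is local. For an Ising model it holds with $\Gamma=e^{2\cdot\text{width}}$. More generally, suppose that both marginals satisfy it with $\Gamma_0$, and that the link coefficients at each node have absolute sum at most $\lambda_0$. Writing $p$ as a marginal times a conditional shows that it then holds with $\Gamma=\Gamma_0e^{4\lambda_0}$. So $\Gamma$ can stay bounded while $\lambda$ grows.

From now on, $H$ denotes a quantity of the form $C(d\lambda\Gamma)^C$, which may change from line to line.

### 5.2 Sufficient Conditions

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. There are choices of $r$ and $\tau$, depending only on $n,m,d,\lambda,\Gamma,b,\varsigma$, such that with probability at least $0.9$,
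$$\|\hat\Theta-\Theta^*\|_\infty\le H\sqrt{\log m}\,\Big(\frac1{\sqrt n}+\frac{e^{\lambda/4}}{n^{3/4}}\Big).\tag8$$
This holds

- with the convex pilot, whenever $n\ge He^{\lambda/3}\log m$;
- with the exhaustive pilot, for every $n$.

### 5.3 Necessary Conditions

Consider the binary models that satisfy both assumptions, have $\|\Theta^*\|_1\le\lambda$, and have all nonzero entries of magnitude at least $\alpha$. Let $n^*$ be the least sample size at which some procedure recovers the links of every such model with probability at least $2/3$. Put $L=\alpha^{-2}\log m$.

**Theorem 3.** Suppose that $1\le\lambda\le d/2$, $\Gamma\ge24$ and $0<\alpha\le\min(\lambda/d,1/8)$. Suppose also that $|T_1|,|T_2|\ge d$ and $m\ge\max(32,4d)$. Then
$$n^*\ge c\,\big(L+e^{\lambda'/3}L^{2/3}\big),\qquad\text{where }\lambda'=\lambda\Big(1-\frac{12}\Gamma-\frac\lambda d\Big).$$
The bound holds even if the links form a matching and all but one of them are known.

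**Corollary 1.** Under the conditions of Theorem 3, if $d\ge2\lambda^2$ and $\Gamma\ge24\lambda$, then
$$c\,\big(L+e^{\lambda/3}L^{2/3}\big)\le n^*\le H\,\big(L+e^{\lambda/3}L^{2/3}\big).$$

**Proof.** Here $\lambda'\ge\lambda-1$. For the upper bound, make (8) smaller than $\alpha/2$ and threshold $\hat\Theta$ at $\alpha/2$. $\square$

**Remarks.** An estimate with error below $\alpha/2$ recovers the links. So in the range of Corollary 1, the minimax error is at least
$$c\min\Big\{\lambda/d,\ \sqrt{\log m}\,\big(n^{-1/2}+e^{\lambda/4}n^{-3/4}\big)\Big\}.$$
Taking $d$ and $\Gamma$ polynomial in $\lambda$ shows that none of the exponents in (8) can be improved.

The convex pilot needs an additional $He^{\lambda/3}\log m$ samples. This term is absorbed in Corollary 1 when $\alpha\le(\log m)^{-1/4}$, and otherwise costs at most a factor $(\log m)^{1/3}$.

## 6 Related Works

The problem comes from Liu, Suzuki and Sugiyama (2015) and its later version, Liu et al. (2016). Theorem 2 needs no incoherence, Hessian condition or pairwise model of the one-sided factors. It uses Assumption 2 instead.

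Model (1) is also a semiparametric odds ratio model [Chen (2007)], and it is the entropic optimal coupling for a bilinear cost [Dupuy and Galichon (2014)]. The closest finite-sample result we know is Theorem 5 of Andrade et al. (2024). It uses an irrepresentability condition rather than Assumption 2, and an exponential of $\|\Theta^*\|_1$ multiplies its $n^{-1/2}$ term. We know of no earlier determination of the exponent, or of the $n^{-3/4}$ regime.

Both pilots use known likelihoods. The permutation likelihood goes back to Kalbfleisch (1978), and the unweighted swap loss to Liang and Qin (2000). Later analyses include Ning et al. (2017), Sei and Yano (2022), and Mukherjee and Tagami (2023). The new ingredients here are Theorem 1, the weights (6) and the matching lower bound.

The quantity $-\log\|Z\|_{S_4}^4$ is the cycle mutual information that governs database alignment [Cullina et al. (2018)]. It is also a Rényi entanglement entropy. Testing against a product state is a standard way to bound such entropies; see, for example, arXiv:2612.48681.

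Several other tools are borrowed. Lemma 1 uses the lower-tail argument of Janson (1990); see also Bachmann and Peccati (2016). Lemma 2 uses the self-concordance of logistic loss [Bach (2010)], and Lemma 3 uses the stopping argument of Lenglart (1977). The final cone argument is standard [Negahban et al. (2012)]. Our lower bound hides an effect in nuisance signs that only collisions reveal, an idea used by Robins et al. (2009) and Canonne et al. (2018).

## 7 Conclusion

Under Assumptions 1 and 2, links between unmodelled partitions can be learned at the rate (8). In the range of Corollary 1, this rate is optimal up to polynomial factors. Two questions remain. We have not optimized those factors. Also, when $\Gamma$ and the individual link strength $\lambda/d$ are fixed, our exponents differ by the factor $1-12/\Gamma-\lambda/d$.

## 8 Proofs of Theorems and Lemmas

We write $\mathbb E$ and $\mathbb P$ for randomness in the sample. For a fixed weight $\kappa$ we use the following quantities.

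| Notation | Meaning |
|---|---|
| $N=n^2E[\kappa w]$ | expected weighted number of swaps |
| $V=n^3E[(E_{z'}\kappa w)^2]$ | overlap between swaps that share a point |
| $S(\kappa)=N^2/(N+V)$ | effective number of independent swaps |

A weight *ignores* $(u,v)$ if it does not depend on $x_u,x'_u,y_v,y'_v$.

### 8.1 Plan of the Proof of Theorem 2

Lemmas 1 and 2 show that a weighted loss behaves like a logistic loss with $S(\kappa)$ observations. Lemma 3 shows that a good pilot yields weights with $S(\kappa)\ge S_n/H$. Lemmas 4 and 5 supply the pilot. Section 8.7 combines these facts.

We first record two consequences of Assumption 2. Fix all coordinates except $x_u,x'_u,y_v,y'_v$, and draw these four from the reference measures. The differences $x_u-x'_u$ and $y_v-y'_v$ are independent and centred, with covariance at least $2\varsigma I$. So for any matrix $\Delta$, the term $(x_u-x'_u)^\top\Delta_{uv}(y_v-y'_v)$ is orthogonal to the other terms of $\langle\Delta,\phi\rangle$. Hence $\langle\Delta,\phi\rangle$ has mean square at least $4\varsigma^2\|\Delta_{uv}\|_\infty^2$.

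If $z,z'$ differ only at $u$ and $v$, then $|M^*|\le2\log\Gamma$. Thus $\|\Theta^*\|_\infty\le\varsigma^{-1}\log\Gamma$. We take
$$r=1+d\varsigma^{-1}\log\Gamma\ge\|\Theta^*\|_1.$$

Next, the middle expression in (2) changes by a factor of at most $\Gamma$ when one of the four coordinates changes. Under the measure (2), their conditional density is therefore at least $\Gamma^{-4}$. So whenever $\kappa$ ignores $(u,v)$,
$$n^2E[\kappa w\langle\Delta,\phi\rangle^2]\ge4\varsigma^2\Gamma^{-4}N\|\Delta_{uv}\|_\infty^2.\tag9$$

We analyse the algorithm with untruncated Poisson batches. By Chebyshev's inequality, truncation matters with probability at most $2/n$.

### 8.2 Lemma 1

**Lemma 1.** Let $\kappa$ be a fixed weight, $\mathcal F$ a finite family of symmetric functions with $|f|\le1$, and $0<\eta<1$. For a Poisson($n$) batch, with probability at least $1-\eta$, every $f\in\mathcal F$ satisfies
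$$\Big|\sum_{i\ne j}\kappa wf-n^2E[\kappa wf]\Big|\le C\sqrt{(N+V)(\log|\mathcal F|+1/\eta)}.$$

**Proof.** We use two facts about Poisson processes [Last and Penrose (2017), Theorems 4.4 and 20.4]. The Mecke formula evaluates the mean of a sum over distinct points by integrating those points against the intensity and adding them to the process. The Harris inequality says that two bounded decreasing functionals have nonnegative covariance.

Let $F$ be symmetric with $0\le F\le\kappa w$, and put $U=\sum_{i\ne j}F(z^{(i)},z^{(j)})$. Adding points $z,z'$ increases $U$ by
$$Y=2F(z,z')+2\sum_iF(z,z^{(i)})+2\sum_iF(z',z^{(i)}).$$
By the Mecke formula,
$$\operatorname{Var}U=n^2E[F\,\mathbb EY]\le4(N+V).$$
Both $U$ and $Y$ increase with the batch. For $t\ge0$, the two facts give
$$\mathbb E[Ue^{-tU}]=n^2E\big[F\,\mathbb Ee^{-tU-tY}\big]\ge\mathbb Ee^{-tU}\cdot n^2E[F(1-t\,\mathbb EY)]=\mathbb Ee^{-tU}\,(\mathbb EU-t\operatorname{Var}U).$$
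Integrating gives $\log\mathbb Ee^{-tU}\le-t\,\mathbb EU+2t^2(N+V)$. Therefore
$$\mathbb P(U\le\mathbb EU-h)\le e^{-h^2/(8(N+V))}.$$

Take $h=C\sqrt{(N+V)(\log|\mathcal F|+1/\eta)}$. Apply this lower-tail bound to all the kernels $\kappa w(1\pm f)/2$, and apply Chebyshev's inequality to the single kernel $\kappa w$. With probability at least $1-\eta$, for every $f$, the two centred sums are at least $-h$ and their total is at most $h$. Their difference is then at most $3h$ in absolute value. $\square$

### 8.3 Lemma 2

Write $\mathcal B_\kappa(\Delta)=\ell_\kappa(\Theta^*+\Delta)-\ell_\kappa(\Theta^*)-\langle\nabla\ell_\kappa(\Theta^*),\Delta\rangle$. This is nonnegative by convexity.

**Lemma 2.** Let $\kappa$ be a fixed weight with $N>0$, and let $\delta\ge C\sqrt{(\log m+1/\eta)/S(\kappa)}$. With probability at least $1-\eta$,
$$\Big|\sum_{i\ne j}\kappa w-N\Big|\le\delta N,\qquad\|\nabla\ell_\kappa(\Theta^*)\|_\infty\le\delta N,$$
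and, for all $\|\Delta\|_1\le2r$ and all pairs $(u,v)$ ignored by $\kappa$,
$$\mathcal B_\kappa(\Delta)\ge\frac N{10r}\Big(2\varsigma^2\Gamma^{-4}\|\Delta_{uv}\|_\infty^2-\delta\|\Delta\|_1^2\Big).\tag{10}$$

**Proof.** At $\Theta^*$, the gradient is $-\sum\kappa w\phi$ and the Hessian is $\sum\kappa w(1-w)\phi\otimes\phi$. By the swap invariance of (2), their means are $0$ and $\frac12n^2E[\kappa w\,\phi\otimes\phi]$.

The entries of $\phi$ lie in $[-4,4]$. Apply Lemma 1 to the constant $1$ and to the entries of $\phi/4$ and $(1-w)\phi\otimes\phi/16$. This gives the first two claims, and puts every Hessian entry within $\delta N$ of its mean. By (9), the Hessian's quadratic form at $\Delta$ is at least $N$ times the bracket in (10).

The function $\psi(M)=\log(1+e^{-M})$ satisfies $\psi''(M+t)\ge e^{-|t|}\psi''(M)$. Its first-order Taylor remainder is therefore at least
$$\psi''(M)\,(e^{-|t|}+|t|-1)\ge\psi''(M)\,\frac{t^2}{2+|t|}.$$
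Here $|t|=|\langle\Delta,\phi\rangle|\le8r$, which proves (10). $\square$

### 8.4 Lemma 3

**Lemma 3.** Let $n\ge e^{\lambda/3}$, and fix $\tilde\Theta$ with $\|\tilde\Theta-\Theta^*\|_1\le1$. The weight (6) built from $\tilde\Theta^{uv}$ ignores $(u,v)$. With probability at least $1-\eta$, it satisfies $S(\kappa)\ge\eta^2S_n/H$.

**Proof.** The function $\tilde w$ does not involve nodes $u$ and $v$. By induction, neither does any $s_l$.

Removing the rows of $u$ and the columns of $v$ from $\Theta^*$ has the same effect on $M^*$ as setting $x'_u=x_u$ and $y'_v=y_v$. This changes $M^*$ by at most $4\log\Gamma$. Passing to $\tilde\Theta^{uv}$ changes it by at most a further $4$. Since $\log\sigma$ is 1-Lipschitz,
$$w/R\le\tilde w\le Rw,\qquad R=(e\Gamma)^4.$$
Define $\tilde N,\tilde V$ like $N,V$, with $\tilde w$ in place of $w$. Since $\kappa\ge s_n^\square$, inequality (4) gives, on every outcome,
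$$n\,\varepsilon(s_n)+\tilde N\ge2S',\qquad\text{where }S'=c\lambda^{-3}S_n/R.\tag{11}$$

Let $g_l(z)=E_{z'}[\tilde ws_{l-1}^\square]$. This is the conditional mean of $s_{l-1}(z)-s_l(z)$ given $\zeta_1,\dots,\zeta_{l-1}$. We have
$$\tilde N=nE\sum_lg_l,\qquad\tilde V=nE\Big(\sum_lg_l\Big)^2.$$
By telescoping, the conditional mean of $\sum_{k\ge l}g_k(z)$ given the same points is at most $1$.

Fix $\beta>0$, and let $I_l$ indicate the event $nE\sum_{k\le l}g_k\le\beta$. It is determined by $\zeta_1,\dots,\zeta_{l-1}$. We always have $n\sum_lI_lEg_l\le\beta$, and all $I_l$ equal $1$ when $\tilde N\le\beta$. Therefore
$$\mathbb E\big[n\,\varepsilon(s_n);\ \tilde N\le\beta\big]\le\mathbb E\,n\sum_lI_lE[s_{l-1}-s_l]\le\beta,\tag{12}$$
$$\mathbb E\big[\tilde V;\ \tilde N\le\beta\big]\le2\,\mathbb E\,n\sum_lI_lE\Big[g_l\sum_{k\ge l}g_k\Big]\le2\beta.\tag{13}$$

Put $\beta_0=\eta S'/2$. If $\tilde N\le\beta_0$, then $n\varepsilon(s_n)\ge S'$ by (11). So (12) gives $\mathbb P(\tilde N\le\beta_0)\le\eta/2$. Using $\tilde N^{-2}=\int_{\tilde N}^\infty2\beta^{-3}d\beta$ and (13), we also get
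$$\mathbb E\big[\tilde V/\tilde N^2;\ \tilde N>\beta_0\big]\le4/\beta_0.$$
Thus, with probability at least $1-\eta$, both $\tilde N>\beta_0$ and $\tilde V/\tilde N^2\le8/(\eta\beta_0)$. The claim follows from
$$\frac1{S(\kappa)}=\frac1N+\frac V{N^2}\le\frac R{\tilde N}+R^4\frac{\tilde V}{\tilde N^2}.\qquad\square$$

### 8.5 Lemma 4

**Lemma 4.** If $n\ge He^{\lambda/3}\log m$, the convex pilot satisfies $\|\tilde\Theta-\Theta^*\|_1\le1$ with probability at least $0.99$.

**Proof.** Put $A=Ew$. By (2), $\sqrt{p(z)}\,E_{z'}w$ is at most the kernel of $ZZ^*Z$ at $z$. Proposition 1 then gives
$$E(E_{z'}w)^2\le\|Z\|_{S_6}^6\le\|Z\|_{S_4}^6\le(16\lambda A)^{3/2}.$$
By Theorem 1, $A\ge c\lambda^{-3}e^{-2\lambda/3}$. Hence
$$S(1)\ge\tfrac12\min\big\{n^2A,\ n\sqrt A\,(16\lambda)^{-3/2}\big\}\ge c\lambda^{-3}ne^{-\lambda/3}.$$

Apply Lemma 2 with $\kappa=1$, which ignores every pair, and with $\eta=0.01$. The error $\Delta$ of the minimizer satisfies $\mathcal B_1(\Delta)\le2r\delta N$. So (10) gives
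$$2\varsigma^2\Gamma^{-4}\|\Delta\|_\infty^2\le24r^2\delta.$$
The hypothesis lets us take $\delta$ small enough that $\|\Delta\|_\infty\le1/(4d)$. Keeping the $d$ largest entries at most doubles this error, and leaves at most $2d$ entries in error. $\square$

### 8.6 Lemma 5

**Lemma 5.** If $S_n\ge H\log m$, the exhaustive pilot satisfies $\|\tilde\Theta-\Theta^*\|_1\le1$ with probability at least $0.95$.

**Proof.** *Reduction to a net.* Put $\Lambda(\Delta)=P_{\Theta^*+\Delta}(\mathrm{id})/P_{\Theta^*}(\mathrm{id})$. Its logarithm is concave and vanishes at zero. If the pilot fails, then $\Lambda(\Delta)\ge1$ for some $\Delta$ with $\|\Delta\|_1=1$ and at most $2d$ nonzero entries.

When the batch has at most $2n$ points, $\log\Lambda$ is $4n$-Lipschitz in $\|\cdot\|_1$. Failure then implies $\Lambda\ge1/e$ somewhere on a fixed $1/(4n)$-net $\mathcal N$ of these matrices. Since $n\le e^{\lambda/3}S_n$,
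$$\log|\mathcal N|\le Cd\,(\log m+\lambda+\log S_n).\tag{14}$$
For each $\Delta\in\mathcal N$ we construct a statistic $\Psi\ge0$ with $\mathbb E[\Lambda\Psi]\le1$. We then show that all these statistics are large with high probability.

*Deterministic weights.* Run (6) with $\tilde\Theta=\Theta^*$, replacing each subtracted term by its mean over $\zeta_l$. Then $nE_{z'}[\kappa\tilde w]=1-s_n(z)$, so $\tilde N=n\varepsilon(s_n)$. By (11), these at most $J$ weights satisfy
$$N\ge S_n/H,\qquad nE_{z'}[\kappa w]\le R\ \text{ for all }z,\qquad V\le RN.\tag{15}$$

*The statistic.* Fix $\Delta\in\mathcal N$ and put $\Theta=\Theta^*+\Delta$. Choose the weight that ignores the nodes of a largest entry of $\Delta$. For a number $0<\rho\le1$, define
$$k=\rho\kappa\,\sigma(-M_\Theta)\,1\{\langle\Delta,\phi\rangle>0\},\qquad k'=\rho\kappa\,\sigma(-M_\Theta)\,1\{\langle\Delta,\phi\rangle<0\}.$$
Thus $k'$ equals $e^{-M_\Theta}$ times the value of $k$ after the swap.

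Let $q,q'$ range over unordered pairs of indices in the batch $\mathbf z$, and put $K(\mathbf z)=\sum_qk_q$. For a set $\mathcal M$ of disjoint pairs, let $\mathbf z^{\mathcal M}$ be the batch after swapping those pairs. Define
$$\Psi(\mathbf z)=\sum_{\mathcal M}e^{-K(\mathbf z^{\mathcal M})}\prod_{q\in\mathcal M}k'_q.$$
Let $\mathbf z^\pi$ be the batch with its $y$'s permuted by $\pi$. For each $\mathcal M$, change variables by swapping its pairs. This gives
$$\sum_\pi P_\Theta(\pi)\Psi(\mathbf z^\pi)=\sum_\pi P_\Theta(\pi)\,e^{-K(\mathbf z^\pi)}\sum_{\mathcal M}\prod_{q\in\mathcal M}k_q(\mathbf z^\pi)\le1.$$
Given the $x$'s and the unordered $y$'s, the true arrangement has law $P_{\Theta^*}$. Hence $\mathbb E[\Lambda\Psi]\le1$.

*A lower bound on $\Psi$.* Let $\Xi=\sum_{\mathcal M}\prod_{q\in\mathcal M}k'_q$, and draw $\mathcal M$ in proportion to its term. Any specified pairs belong to $\mathcal M$ with probability at most the product of their $k'$ values.

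Introduce the available pairs one at a time. Pair $q$ multiplies $\Xi$ by $1+k'_q\Pr(\text{both its indices are unused})$. Since $\log(1+t)\ge t-t^2$ for $t\ge0$,
$$\log\Xi\ge\sum_qk'_q-\sum_{q\cap q'\ne\emptyset}k'_qk'_{q'}.$$
By Jensen's inequality, $\log\Psi$ is at least $\log\Xi$ minus the mean of $K(\mathbf z^{\mathcal M})$. Both $k$ and $k'$ are at most $\bar k=e^4\rho\kappa w$. Therefore
$$\log\Psi\ge\sum_q(k'_q-k_q)-\mathcal E_\kappa,\tag{16}$$
where $\mathcal E_\kappa$ is the sum of four kinds of terms:

1. $\bar k_q\bar k_{q'}$, for intersecting pairs $q,q'$, including $q=q'$;
2. $\bar k_q$ times the value of $\bar k$ on the swap of $q$;
3. $\bar k_q$ times $\bar k$ between a point of the swap of $q$ and a point outside $q$;
4. $\bar k_q\bar k_{q'}$ times $\bar k$ between a point of the swap of $q$ and one of the swap of $q'$, for disjoint $q,q'$.

By the Mecke formula and (15), the first three sums have mean at most $C\rho^2RN$. In the fourth, undo the two swaps using the invariance of (2). Then (15) bounds its mean by $C\rho^3R^2N$. The sum $\mathcal E_\kappa$ depends on $\Delta$ only through $\kappa$. So, with probability at least $0.99$, Markov's inequality gives $\mathcal E_\kappa\le CJR^2\rho^2N$ for all the weights.

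*The main term.* The first term of (16) equals $\frac\rho2\sum_{i\ne j}\kappa wf$, where
$$f=-\operatorname{sign}\langle\Delta,\phi\rangle\,\frac{\sigma(-M_\Theta)}{\sigma(-M^*)},\qquad|f|\le e^4.$$
The sum of $f$ and its swapped value is
$$\Big|\frac{\sigma(-M_\Theta)}{\sigma(-M^*)}-\frac{\sigma(M_\Theta)}{\sigma(M^*)}\Big|\ge1-e^{-|\langle\Delta,\phi\rangle|}\ge\frac{\langle\Delta,\phi\rangle^2}{20}.$$
Indeed, the larger ratio is at least $1$, the two ratios differ by the factor $e^{|\langle\Delta,\phi\rangle|}$, and $|\langle\Delta,\phi\rangle|\le4$. Since $\|\Delta\|_\infty\ge1/(2d)$, swap invariance and (9) give $n^2E[\kappa wf]\ge4\gamma N$, where $\gamma=c\,\Gamma^{-4}d^{-2}$.

By (14), (15), Lemma 1 and the hypothesis, with probability at least $0.99$ we have $\sum_{i\ne j}\kappa wf\ge2\gamma N$ for every $\Delta\in\mathcal N$. Take $\rho=c\gamma/(JR^2)$ with $c$ small. Then (16) gives
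$$\log\Psi\ge\rho\gamma N/2\ge S_n/H\quad\text{on the whole net.}$$
Since $\mathbb E[\Lambda\Psi]\le1$, the probability that this holds while $\Lambda\ge1/e$ at some net point is at most $|\mathcal N|e^{1-S_n/H}$. By (14), this is at most $0.01$ when the polynomial in the hypothesis is large enough. $\square$

### 8.7 Sample Complexity Analysis

We now prove Theorem 2. It suffices to bound the error by $H\sqrt{\log m/S_n}$. If $S_n<H\log m$, this follows from $\|\hat\Theta-\Theta^*\|_\infty\le2r$, after enlarging the polynomial in the conclusion. So assume $S_n\ge H\log m$. This implies $n\ge e^{\lambda/3}$, and it follows from the condition for the convex pilot.

By Lemma 4 or 5, we may condition on a pilot with $\|\tilde\Theta-\Theta^*\|_1\le1$. Apply Lemma 3 to the second batch and Lemma 2 to the third, for each weight, with $\eta=1/(100J)$. Their conclusions hold with a common value
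$$\delta=H\sqrt{\log m/S_n}.$$
Including the pilot and truncation, the total failure probability is below $0.1$. By the lower bound on $S_n$, we may assume $\delta\le1/2$ and $16d^2\delta\le\varsigma^2\Gamma^{-4}$.

Since $|M_{\tilde\Theta}-M^*|\le4$, each ratio $N/\hat N_\kappa$ lies in $[c_1,1/c_1]$, where $c_1=e^{-4}/2$. Choose $\tau=2J\delta/c_1$. The smooth part of (7) then has gradient at $\Theta^*$ bounded entrywise by $\tau/2$.

Let $\Delta=\hat\Theta-\Theta^*$, and let $\Delta_0$ be its restriction to the support of $\Theta^*$. Comparing the objective at $\hat\Theta$ and $\Theta^*$ gives
$$0\le\sum_\kappa\frac{\mathcal B_\kappa(\Delta)}{\hat N_\kappa}\le\frac{3\tau}2\|\Delta_0\|_1-\frac\tau2\|\Delta-\Delta_0\|_1.$$
Hence $\|\Delta\|_1\le4d\|\Delta\|_\infty$. In the sum, keep only the weight that ignores the nodes of a largest entry of $\Delta$. By (10),
$$\frac{c_1\varsigma^2}{10r\Gamma^4}\|\Delta\|_\infty^2\le\frac{3\tau d}2\|\Delta\|_\infty.$$
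Thus $\|\Delta\|_\infty\le H\sqrt{\log m/S_n}$, which proves (8). $\square$

### 8.8 The Proof of Theorem 3

The known links will make the two partitions agree on a hidden codeword. Signs attached to that codeword will then cancel the unknown link. Information leaks only when a codeword repeats or the partitions disagree.

*The code.* Assume $|T_1|\ge|T_2|$. Put
$$k=d-1,\qquad\theta=\lambda/d,\qquad\beta=1-6/\Gamma,\qquad\bar\alpha=\tanh\alpha.$$
Reserve $k$ nodes on each side, with values $x^\circ,y^\circ$. Let $U$ be the rest of $T_1$, so that $|U|\ge m/4\ge8$. Let $y_0$ be one more variable of $T_2$. Any remaining variables are independent and uniform.

For codewords $c_1,\dots,c_Q\in\{\pm1\}^k$, put $\mu_i(x^\circ)=\prod_l(1+\beta c_{il}x^\circ_l)$ and
$$W_{ij}=\int\mu_i(x^\circ)\mu_j(y^\circ)e^{\theta\langle x^\circ,y^\circ\rangle}=(\cosh\theta)^k\prod_l(1+\beta^2c_{il}c_{jl}\tanh\theta).$$
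Then $W_{ii}=G(\cosh\theta)^k$, where $G=(1+\beta^2\tanh\theta)^k$. For independent uniform codewords, each off-diagonal entry has mean $(\cosh\theta)^k$. We can therefore fix a code with
$$\sum_{i\ne j}W_{ij}\le\frac QG\sum_iW_{ii}.\tag{17}$$
The bounds $\tanh\theta\ge\theta-\theta^3/3$ and $\log(1+t)\ge t-t^2/2$, with $\theta\le1/2$, give
$$\log G\ge k\theta\,(1-12/\Gamma-\theta)\ge\lambda'-\tfrac12.$$

*The models.* Given $u\in U$ and signs $\chi_{iv},\chi'_j$, where $i,j\le Q$ and $v\in U$, define
$$p(x,y)\propto\Big[\sum_i\mu_i(x^\circ)\prod_{v\in U}\big(1+\tfrac12\chi_{iv}x_v\big)\Big]\Big[\sum_j\mu_j(y^\circ)\big(1+\tfrac12\chi'_jy_0\big)\Big]e^{\theta\langle x^\circ,y^\circ\rangle+\alpha x_uy_0}.$$
The links form a matching of $d$ edges, each of strength at least $\alpha$, with total strength at most $\lambda$. Flipping a reserved node changes $p$ by a factor of at most $e^{2\theta}(1+\beta)/(1-\beta)\le\Gamma$. For any other node the factor is at most $3e^{2\alpha}\le\Gamma$. So every such model is admissible, and recovering its links identifies $u$.

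Under hypothesis $u$, draw the pairs $(\chi_{iu},\chi'_i)$ independently over $i$, with uniform marginals and correlation $-4\bar\alpha$. Draw all other signs independently and uniformly.

*A more informative experiment.* A trial has four steps.

1. Draw $(i,j)$ in proportion to $W_{ij}$.
2. Draw $(x^\circ,y^\circ)$ in proportion to $\mu_i\mu_je^{\theta\langle x^\circ,y^\circ\rangle}$.
3. Draw the $x_v$ and $y_0$ independently, with means $\chi_{iv}/2$ and $\chi'_j/2$.
4. Accept the point with probability $1/(2(1-\bar\alpha x_uy_0))$.

The acceptance probability lies in $[4/9,4/7]$ and is proportional to $e^{\alpha x_uy_0}$. Given the signs, accepted points are therefore independent samples from $p$.

Run $n_1=300n$ trials. Reveal their indices, which trials were accepted, and the accepted points. By Markov's inequality for the waiting time, at least $n$ points are accepted with probability at least $0.99$. A procedure that succeeds with $n$ samples thus identifies $u$ from this experiment with probability at least $0.65$.

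Let $\mathbb Q_u$ be the law of the revealed data, averaged over the signs. Let $\mathbb Q_0$ be the law obtained with $\bar\alpha=0$. Steps 1 and 2 have the same law in all cases, so we condition on them.

*Isolated trials carry no information.* Call a trial *isolated* if $i=j$ and no other trial uses this index. Its signs occur nowhere else, so its output is independent of the other outputs. After averaging the signs, its proposal in step 3 has density $1-\bar\alpha x_uy_0$ with respect to the uniform law. Multiplying by the acceptance probability gives exactly $1/2$. The output therefore has the same law under $\mathbb Q_u$ and $\mathbb Q_0$.

*The other trials.* Suppose that $D$ trials are not isolated. Reveal also their proposals and the signs at their at most $2D$ indices. We bound each Kullback–Leibler (KL) divergence by the $\chi^2$ divergence. Each index contributes at most $16\alpha^2$. Given the signs, the proposals contribute nothing, and each acceptance bit contributes at most $2\alpha^2$. Thus
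$$\mathrm{KL}(\mathbb Q_u\|\mathbb Q_0)\le34\alpha^2\,\mathbb ED.$$
By (17), a trial has $i\ne j$ with probability at most $Q/G$. Given $i=j$, its index is uniform, and the other trials use at most $2n_1$ indices. Choosing $Q=\lceil\sqrt{n_1G}\,\rceil$ gives
$$\mathbb ED\le n_1\min\Big\{1,\ \frac QG+\frac{2n_1}Q\Big\}\le\min\big\{n_1,\ 4n_1^{3/2}G^{-1/2}\big\}.$$

*Conclusion.* By Fano's inequality, a uniform $u\in U$ is identified with probability at most
$$\frac{34\alpha^2\,\mathbb ED+\log2}{\log|U|}.$$
Since $|U|\ge\max(8,m/4)$, success probability $0.65$ requires
$$\min\{n,\ n^{3/2}e^{-\lambda'/2}\}\ge cL.$$
Hence $n\ge c\,(L+e^{\lambda'/3}L^{2/3})$. $\square$
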